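# The Critical Noise Exponent for Data Leakage in Small-Step Decentralized Quantile Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized quantile regression keeps observations at their source, but the parameters it broadcasts may still reveal them. We study this leakage for the gradient-adjusted ADMM algorithm with convolution smoothing and random Fourier features. The network and covariate dimension are fixed, and each agent holds $n$ i.i.d. observations with bounded densities. The bandwidth $h$ and step size $1/c$ satisfy $1/n\ll h\ll1$ and $n\ll c\ll n^2$, with polynomial margins. Suppose that the smoothed score is piecewise smooth and first jumps in its $s$-th derivative. Then the critical level of Gaussian gradient noise, for broadcasts observed $d$ hops from the data, is $c^{1/2}n^{-3/2}(nh)^{-s}(c/n^2)^d$, up to arbitrarily small powers of $n$. Below this level, and provided $ch\gg n$ when $d\ge1$, a passive observer of one agent localizes almost all observations that the fit crosses in $O(c)$ iterations. For positive integrable responses, the guaranteed fraction approaches the quantile level. Polynomially small noise above this level drives the average-case membership advantage to zero. This holds for $O(c)$ iterations, and for $c^2$ iterations under standard statistical conditions. For infinitely smooth kernels, noise of any inverse-polynomial size gives the same protection.

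## 1 Introduction

A main reason to learn over a network is that the participants cannot disclose their records. Chang, Wang, Lian and Zhou (2026) develop such a method for nonparametric quantile regression (QR). They smooth the check loss by convolution (Fernandes et al., 2021), represent the quantile function by shared random features (RFs; Rahimi and Recht, 2007), and compute the estimator by a linearized ADMM (Ling et al., 2015), which they call GADMM. Only coefficient vectors are transmitted, and they suggest that non-injectivity of the feature map adds privacy. We ask what these vectors disclose, and which part of the construction controls the disclosure.

The feature map turns out to be injective with probability tending to one. What matters is the smoothing kernel, which affects their error bounds only through constants. Many common kernels have corners. When the moving fit carries a residual across a corner, the iterates acquire a weak singularity in the direction of that observation's feature vector. The small steps required by the convergence theory of GADMM separate these events in time. The singularities then travel through the network, becoming weaker at each edge but keeping their direction.

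We turn this effect into a reconstruction procedure and determine how much gradient noise stops it. For a fixed network, bounded densities and small steps (Conditions 1–3 below), the critical standard deviation is
$$
\varsigma_d=\frac{\sqrt c}{n^{3/2}}\,(nh)^{-s}\Big(\frac{c}{n^2}\Big)^{d}. \tag{1}
$$
Here $s$ is the order of the first discontinuous derivative of the smoothed score, and $d$ is the distance from the data to the observed broadcasts. Theorem 1 gives reconstruction below (1), with one further step-size restriction when $d\ge1$. Theorem 2 shows that small noise above (1) defeats every membership test, in an average-case sense, over $O(c)$ iterations. Under the statistical assumptions of Condition 4, the same noise suffices for $c^2$ iterations.

The closest attack is that of El Mrini et al. (2024), who recover the gradients of distant agents. They model each gradient as a constant plus noise and leave the separation of individual observations to a black box. Other reconstruction guarantees use wide models (Wang et al., 2023; Iurada et al., 2025; Tansley et al., 2026) or a malicious server (Fowl et al., 2022; Diana et al., 2025). On the protective side, Cyffers et al. (2022) prove differential privacy bounds that improve with graph distance. To our knowledge, (1) is the first threshold with matching attack and protection bounds in terms of the smoothness of the loss and the graph distance.

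Section 2 specifies the algorithm and the observer. Section 3 describes the reconstruction procedure, Section 4 states the theory, and Section 5 works out an example. Complete proofs are in the supplementary material at the end.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. For functions on the covariate space $\mathcal X\subset\mathbb R^p$, the $L^2(\mathbb P_X)$ and supremum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. Constants $C$ may change between lines and depend on any quantity held fixed.

## 2 Quantile Learning and Its Observers

### 2.1 Problem Formulation

Fix a connected undirected graph on $[m]$. Its Laplacian $\mathbf M$ acts blockwise on stacked vectors. There are $N=mn$ i.i.d. observations $Z_i=(x_i,y_i)$, and agent $k$ holds the $n$ observations indexed by $\mathcal D_k$. For fixed $\tau\in(0,1)$, let $f^\star$ be the conditional $\tau$-quantile function.

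Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf k(x,x')=\exp\{-\|x-x'\|^2/(2\sigma^2)\}$, with $\sigma$ fixed. Independently of the data, draw independent $w_l\sim\mathbf N(0,\sigma^{-2}I_p)$ and $b_l\sim\mathrm{Unif}[0,2\pi]$, and set
$$
\phi(x)=\sqrt{2/L}\,\big(\cos(w_l^\top x+b_l)\big)_{l\in[L]},\qquad \tilde{\mathsf k}(x,x')=\phi(x)^\top\phi(x'),\qquad f_\beta=\beta^\top\phi .
$$
Let $\rho_{\tau,h}$ be the convolution of the check loss $\rho_\tau(u)=u\{\tau-I(u<0)\}$ with $h^{-1}K(\cdot/h)$. Define the score $\psi(u)=\int_{-\infty}^uK-\tau$. The penalized gradient of agent $k$ is
$$
g_k(\beta)=G_k(\beta)+2\lambda\beta,\qquad G_k(\beta)=\frac1n\sum_{i\in\mathcal D_k}\psi\Big(\frac{f_\beta(x_i)-y_i}{h}\Big)\phi(x_i).
$$
Stack the local variables and gradients, fix $\gamma>0$, and start from $\beta^0=v^0=0$. We study
$$
\beta^{t+1}=\beta^t-\frac1c\big\{g(\beta^t)+\gamma\mathbf M\beta^t+v^t+\xi^t\big\},\qquad v^{t+1}=v^t+\gamma\mathbf M\beta^{t+1}, \tag{2}
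$$
where the $\xi^t\sim\mathbf N(0,\varsigma^2I)$ are independent of each other, the data and the features. For $\varsigma=0$, this is Algorithm 1 of Chang et al. (2026). Write $f_k^t=f_{\beta_k^t}$, and $r_{it}=f_k^t(x_i)-y_i$ for $i\in\mathcal D_k$.

### 2.2 Membership Advantage

Fix a target agent $j$ and an integer $d\ge0$. The view $\mathcal V_d$ consists of the features, the data of all agents other than $j$, and the iterates up to time $T$ of all agents at distance at least $d$ from $j$. It includes everything received by an agent at distance $d+1$. For $d=0$, it includes every message in the network.

For $i\in\mathcal D_j$ and an independent observation $Z'$, define
$$
\mathrm{Adv}_d(T)=\mathrm{TV}\big\{(Z_i,\mathcal V_d),\,(Z',\mathcal V_d)\big\},
$$
where TV is the total variation distance between the two laws. This is the largest difference between the true and false positive rates of a membership test (Yeom et al., 2018). By exchangeability, it does not depend on $i$.

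The remaining observations of agent $j$ are unknown to the observer. The criterion is therefore distributional, in the spirit of Bassily et al. (2013), and a small advantage does not imply differential privacy.

## 3 Reconstruction from the Broadcasts of One Agent

### 3.1 A Finite-Difference Procedure

Suppose that $\psi$ is smooth except on a finite set $\mathcal A$ of *knots*. Call observation $i$ *swept* if $(r_{i,t-1}-ah)(r_{it}-ah)\le0$ for some $a\in\mathcal A$ and $t\in[T]$.

Let $u_0=0$, let $u_1,\dots,u_p$ be the standard basis of $\mathbb R^p$, and let $\mathbb B\supset\mathcal X$ be a closed ball. Define
$$
\Gamma(x)=\big(\tilde{\mathsf k}(x,u_l)/\tilde{\mathsf k}(x,u_0)\big)_{l\in[p]} .
$$

**Algorithm 1.** The input is the sequence of predictions $f_o^t(u_0),\dots,f_o^t(u_p)$ of one agent $o$, two integers $W$ and $q$, and a radius $\Delta$.

1. For each multiple $t$ of $W$ in $[2qW,T]$ and each $u\in\{u_0,\dots,u_p\}$, compute
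$$D_t(u)=\sum_{l=0}^q(-1)^l\binom ql f_o^{t-2lW}(u).$$
2. Let $\hat x_t$ minimize $\|\Gamma(x)-(D_t(u_l)/D_t(u_0))_{l\in[p]}\|$ over $\mathbb B$. Choose it arbitrarily if this problem is undefined.
3. Return
$$
\widehat{\mathcal C}=\bigcup_t\big\{(x,y):\|x-\hat x_t\|\le\Delta,\ \operatorname{dist}(f_o^t(x)-y,\,h\mathcal A)\le1/n\big\}.
$$

Step 1 removes the smooth motion of the fit. Near an isolated crossing by observation $i$, what remains is nearly a multiple of $\tilde{\mathsf k}(x_i,\cdot)$. Step 2 cancels the unknown multiple, and step 3 reads the response from the time of the crossing.

### 3.2 Comparison with Competing Methods

Finite differences were used by Carlini et al. (2020) to locate the kinks of a ReLU network from chosen queries. Fowl et al. (2022) and Diana et al. (2025) isolate training points between thresholds chosen by a server. Algorithm 1 builds on both ideas, but the honest trajectory supplies the thresholds. The observer chooses no queries, never recovers a local gradient, and needs only $p+1$ scalar sequences. The number of features may grow arbitrarily slowly with $n$.

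## 4 Theoretical Analysis

### 4.1 Reconstruction below the Critical Level

**Condition 1 (Design).** The covariate has a bounded Lebesgue density with compact support $\mathcal X$. The conditional density of $y$ given $x$ is at most $\bar f$.

**Condition 2 (Smoothing kernel).** The kernel $K$ is a symmetric probability density with $K(u)\le Ce^{-|u|/C}$. On each interval of $\mathbb R\setminus\mathcal A$, the score agrees with a *branch*, meaning a bounded $C^\infty$ function on $\mathbb R$ with bounded derivatives of every order. At every knot, the first derivative of $\psi$ to jump has order $s\ge1$. If $\mathcal A$ is empty, set $s=\infty$.

**Condition 3 (Tuning).** We have $L\to\infty$, $L\le N$ and $0<\lambda\to0$. For a fixed $\epsilon_0>0$,
$$
n^{-1+\epsilon_0}\le h\le n^{-\epsilon_0},\qquad n^{1+\epsilon_0}\le c\le n^{2-\epsilon_0}.
$$

**Theorem 1.** *Suppose that Conditions 1–3 hold with $s<\infty$, and let $T=\lceil Sc\rceil$ for fixed $S\ge1$. Let agent $o$ be at distance $d$ from $j$. If $d\ge1$, assume also that $ch\ge n^{1+\epsilon_0}$. Fix $\epsilon\in(0,\epsilon_0/4]$ and suppose that $0\le\varsigma\le n^{-2\epsilon}\varsigma_d$. With $\eta=\epsilon/(2s+2m)$, run Algorithm 1 with*
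$$
W=\lfloor cn^{-1-\eta}\rfloor,\qquad q=\Big\lceil\frac{4s+4m+10}{\epsilon_0}\Big\rceil,\qquad \Delta=n^{\epsilon}\Big(\frac{\varsigma}{\varsigma_d}+\frac1{nh}+\frac c{n^2}\Big).
$$
*Then the following hold for $i\in\mathcal D_j$.*

*(a) $\mathbb P(i\text{ is swept and }Z_i\notin\widehat{\mathcal C})\to0$, whereas $\mathbb P(Z'\in\widehat{\mathcal C})\to0$.*

*(b) If $\mathbb E|y|<\infty$, then*
$$
\liminf_{S\to\infty}\,\liminf_{n\to\infty}\,\mathbb P(i\text{ is swept})\ \ge\ \pi_\tau:=\mathbb E\big|\tau-\mathbb P(y\le0\mid x)\big|.
$$

The output has $O(n^{1+\eta})$ cells. Together they have vanishing population probability, yet they contain all but $o_{\mathbb P}(n)$ of the swept observations of agent $j$. When $\varsigma=0$, the output does not depend on $j$, so one agent's predictions expose observations throughout the network. For positive responses, such as pollutant concentrations, $\pi_\tau=\tau$.

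### 4.2 Protection above the Critical Level

Long runs require assumptions of the kind used in the statistical analysis of Chang et al. (2026).

**Condition 4 (Statistical regime).** We have $f^\star\in\mathcal H$. Uniformly in $x$, the conditional density of $y-f^\star(x)$ is Lipschitz and is bounded away from zero on a fixed neighbourhood of the origin. Moreover, $h^4+1/L\le C\lambda$ and $n\lambda/(\log n)^{p+1}\to\infty$.

**Theorem 2.** *Suppose that Conditions 1–3 hold. Fix $\epsilon,A>0$ and assume that*
$$
n^{\epsilon}\varsigma_d\le\varsigma\le n^{-\epsilon}\quad\text{if }s<\infty,\qquad\qquad n^{-A}\le\varsigma\le n^{-\epsilon}\quad\text{if }s=\infty .
$$

*(a) $\mathrm{Adv}_d(\lceil Sc\rceil)\to0$ for every fixed $S\ge1$.*

*(b) If Condition 4 also holds, then $\mathrm{Adv}_d(\lfloor c^2\rfloor)\to0$.*

The two theorems identify the critical exponent. Under their joint conditions, for $c\ll T\le c^2$, the advantage is asymptotically at least $\pi_\tau$ when the noise is polynomially below $\varsigma_d$. It vanishes when the noise is polynomially above $\varsigma_d$. The constant $\pi_\tau$ is positive unless zero is almost surely a conditional $\tau$-quantile.

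Composing the Gaussian mechanism over $T$ iterations gives the stronger guarantee of differential privacy with noise of order $\sqrt T/n$. The level $\varsigma_0$ is smaller by the factor $(nT/c)^{1/2}(nh)^s$, and it does not grow with the length of the run. By Lemma 1, the noise changes the iterates by only $O_{\mathbb P}(\varsigma\sqrt{LT}/c)$.

## 5 An Illustrative Calibration

Take $\lambda=(\log n)^{p+2}/n$, $h=n^{-1/4}$, $L=n$ and $c=n^{3/2}$. These values meet all the tuning requirements above with $\epsilon_0=1/4$. They also meet those of Theorems 1 and 2 of Chang et al. (2026) for $f^\star\in\mathcal H$. Their linear convergence theorem applies for $c\ge C/(\lambda h^2)$, and here it needs $O(c\lambda^{-1}\log n)=o(c^2)$ iterations to reach any fixed polynomial accuracy.

| Smoothing kernel | $s$ | Critical noise at distance $d$ |
|---|---|---|
| Uniform | 1 | $n^{-3/2-d/2}$ |
| Laplace, triangular, Epanechnikov | 2 | $n^{-9/4-d/2}$ |
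| Biweight | 3 | $n^{-3-d/2}$ |
| Gaussian, logistic | $\infty$ | below every power of $1/n$ |

For example, assume Conditions 1 and 4, with positive integrable responses, $\tau=0.95$ and $\varsigma=n^{-3}$. With the Epanechnikov kernel, a neighbour of agent $j$ can localize any fraction below 95% of its observations. With the Gaussian kernel, an observer of the whole network has vanishing advantage over $c^2$ iterations.

These statements are asymptotic. They do not cover constant step sizes, such as the value $c=1$ in the experiments of Chang et al., or their communication-filtered variant. We also make no claim of protection when $\varsigma=0$.

---

# Supplementary Material

## A Stability and Propagation

Lemmas 1–3 hold for any feature map that is independent of the data and noise and satisfies $\|\phi\|\le\sqrt2$. For a state $\theta=(\beta,v)$ with $v$ in the range of $\mathbf M$, define
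$$
\|\theta\|_\circ^2=\beta^\top(I-\gamma\mathbf M/c)\beta+v^\top\mathbf M^\dagger v/(c\gamma)\ \asymp\ \|\beta\|^2+\|v\|^2/c ,
$$
where $\mathbf M^\dagger$ is the pseudoinverse. Write (2) as $\theta^{t+1}=\mathcal T\theta^t+\mathcal E\xi^t$, with $\mathcal E\xi=-c^{-1}(\xi,\gamma\mathbf M\xi)$. Then $\|\mathcal E\xi\|_\circ=\|\xi\|/c$. Let $\mathring\theta^t$ be the noiseless trajectory. The first claim below is the usual weighted-norm property of linearized ADMM.

**Lemma 1.** *(a) $\mathcal T$ is nonexpansive in $\|\cdot\|_\circ$. For all $t$, we have $\|\mathring\beta^{t+1}-\mathring\beta^t\|\le C/c$ and $\|\mathbf M\mathring\beta^t\|\le Cc^{-1/2}$.*

*(b) $\mathbb E\|\theta^t-\mathring\theta^t\|_\circ^2\le mLt\varsigma^2/c^2$, and $\max_{t\le T}\|\theta^t-\mathring\theta^t\|_\circ=O_{\mathbb P}(\varsigma\sqrt{LT}/c)$.*

*(c) Suppose that $T=O(c)$ and $\varsigma^2(L+\log n)\to0$. With probability tending to one, for all $t\le T$,*
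$$
\|\beta^t\|+\|v^t\|\le C,\quad\|\mathbf M\beta^t\|\le Cc^{-1/2},\quad\|\beta^{t+1}-\beta^t\|\le C/c,\quad\|\xi^t\|\le C\varsigma\sqrt{L+\log n}.
$$

*Proof.* Let $z=(e,\nu)$ be the difference of two states, $z'=(e',\nu')$ the difference of their images, and $\dot g$ the difference of their gradients. Then
$$
(cI-\gamma\mathbf M)(e'-e)=-\dot g-\nu',\qquad \nu'-\nu=\gamma\mathbf Me',
$$
so $c\langle z'-z,z'\rangle_\circ=-\langle\dot g,e'\rangle$. The objective is convex with a $C/h$-Lipschitz gradient, which gives $\langle\dot g,e\rangle\ge h\|\dot g\|^2/C$. Hence
$$
\|z'\|_\circ^2-\|z\|_\circ^2=-\frac2c\langle\dot g,e'\rangle-\|z'-z\|_\circ^2\le\frac C{ch}\|e'-e\|^2-\|z'-z\|_\circ^2\le0,
$$
because $ch\to\infty$. It follows that $\|\mathring\theta^{t+1}-\mathring\theta^t\|_\circ\le\|\mathring\theta^1\|_\circ=\|g(0)\|/c\le C/c$. The two components of this inequality give (a).

By nonexpansiveness, $\|\theta^t-\mathring\theta^t\|_\circ^2+(T-t)mL\varsigma^2/c^2$ is a nonnegative supermartingale for $t\le T$. This and the maximal inequality give (b).

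For (c), part (a) gives $\|\mathring\beta^t\|\le C$, and the primal update then gives $\|\mathring v^t\|\le C$. By (b), $\max_t\|\theta^t-\mathring\theta^t\|_\circ\le c^{-1/2}$ with probability tending to one. This proves the first two bounds. The fourth is a Gaussian tail bound, and the third follows from (2). ∎

**Lemma 2.** *For $t=O(c)$ and $i\ne i'$, the density of $r_{it}$ is at most $2\bar f$, and that of $(r_{it},r_{i't})$ is at most $4\bar f^2$.*

*Proof.* Condition on everything except $\mathbf y=(y_i,y_{i'})$. Replacing $\mathbf y$ by $\mathbf y'$ changes $g$ uniformly by at most $C\|\mathbf y-\mathbf y'\|/(nh)$. This change enters the recursion through $\mathcal E$, so Lemma 1(a) shows that $\beta^t$ changes by at most $C\|\mathbf y-\mathbf y'\|/(nh)$. Since $nh\to\infty$, the map $\mathbf y\mapsto(r_{it},r_{i't})$ has a 2-Lipschitz inverse. Preimages therefore have at most four times the original area. The one-dimensional case is the same. ∎

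**Lemma 3.** *If $T=O(c)$, then $\mathbb E\max_{t\le T}\|\mathring\beta_o^t-\mathring\beta_j^t\|\le C(cnh)^{-1/2}$.*

*Proof.* Let $b^t$ be gradient descent on the pooled penalized objective, with $b^0=0$ and step $1/c$. This is (2) with one agent and no noise, so Lemmas 1 and 2 apply to it. Set $\nu_k^t=m^{-1}\sum_lG_l(b^t)-G_k(b^t)$. Then $\mathcal T(\mathbf 1\otimes b^t,\nu^t)=(\mathbf 1\otimes b^{t+1},\nu^t)$, and nonexpansiveness gives
$$
\max_{t\le T}\|\mathring\beta^t-\mathbf 1\otimes b^t\|\le Cc^{-1/2}\Big(\|\nu^0\|+\sum_{t<T}\|\nu^{t+1}-\nu^t\|\Big).
$$
By independence, $\mathbb E\|\nu^0\|\le Cn^{-1/2}$.

Let $V_i$ be the change in the score of observation $i$ between $b^t$ and $b^{t+1}$, and let $r$ be its residual at $b^t$. As $\psi$ is nondecreasing,
$$
|V_i|\le\psi\{(r+C/c)/h\}-\psi\{(r-C/c)/h\}.
$$
The right side is $O(1/(ch))$, and its integral over $r$ is $O(1/c)$. Lemma 2 gives $\mathbb EV_i^2\le C/(c^2h)$.

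The pooled iterates are symmetric in the data, so the vectors $V_i\phi(x_i)$ are exchangeable. The increment $\nu_k^{t+1}-\nu_k^t$ is a linear combination of them whose weights sum to zero and have sum of squares at most $1/n$. Its second moment is therefore at most $C/(c^2nh)$. Summing the square roots over $t$ proves the lemma. ∎

In what follows, a window starts at $t_0$ and has length $O(W)$. Put
$$
\delta=\frac Wc,\qquad\chi=\frac{W^2}c,\qquad\zeta=\frac\delta h+\chi,\qquad(\mathcal Je)^t=\frac\gamma c\sum_{u=t_0}^{t-1}(t-u+1)e^u .
$$
The operator $\mathcal J$ arises when the dual variable is eliminated from the difference of two solutions of (2).

**Lemma 4.** *Let $|\cdot|$ be a seminorm and suppose that $\zeta\to0$. Let $V'$ be a graph ball about $j$, possibly the whole graph. Suppose that $e_k=0$ for $k\notin V'$, and that for $k\in V'$,*
$$
e_k^t=F_k^t-\frac1c\sum_{u=t_0}^{t-1}H_k^ue_k^u-\{\mathcal J(\mathbf Me)_k\}^t, \tag{3}
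$$
*where the $H_k^u$ are linear maps with $|H_k^ub|\le C|b|/h$ for all $b$. Then $\max|e_k^t|\le2\max|F_k^t|$. If $F$ is supported at $j$ and $k\in V'$ is at distance $d$ from $j$, then*
$$
|e_k^t-N_{kj}(\mathcal J^dF_j)^t|\le C\zeta\chi^d\max_u|F_j^u|,
$$
*where $N_{kj}\ge1$ is the number of shortest paths from $j$ to $k$.*

*Proof.* Write (3) as $e=F+(\mathcal J\mathbf A+\mathbf D)e$. Here $\mathbf A$ is the adjacency matrix of $V'$, and $\mathbf D$ acts on each agent separately. In the maximum seminorm, $\mathcal J\mathbf A$ has norm $O(\chi)$ and $\mathbf D$ has norm $O(\zeta)$. Both are strictly causal, so $e=\sum_{l\ge0}(\mathcal J\mathbf A+\mathbf D)^lF$ is a finite sum. This gives the first bound.

A product that carries $F_j$ to $k$ contains at least $d$ factors $\mathcal J\mathbf A$. The term $l=d$ therefore equals $N_{kj}\mathcal J^dF_j$. Each term $l>d$ is at most $2^l(C\chi)^d(C\zeta)^{l-d}\max_u|F_j^u|$. Summing gives the second bound. ∎

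## B Proof of Theorem 1

Here $W\to\infty$, $\delta\asymp n^{-1-\eta}$ and $\max(\delta/h,\chi)\le n^{-\epsilon_0}$. Also $\varsigma\le c^{1/2}n^{-3/2-\epsilon_0}$, so $\varsigma\sqrt{L+\log n}\le Cn^{-\epsilon_0}$. Use the seminorm
$$
|\beta|_*=\max\{|f_\beta(u)|:u\in\{x_1,\dots,x_N,u_0,\dots,u_p\}\}\le\sqrt2\|\beta\| .
$$

**Step 1: a high-probability event.** We work on the event of Lemma 1(c), on which every residual moves by at most $C_1/c$ per step. Three further properties hold with probability tending to one.

First, a Gaussian union bound shows that every sum of at most $2qW$ consecutive noise vectors of one agent has seminorm at most $C\varsigma\sqrt{W\log n}$.

Second, $\max_{t\le T}\|\beta_o^t-\beta_j^t\|\le1/(2n)$. This is trivial if $d=0$. Otherwise it follows from Lemmas 1(b) and 3 and $ch\ge n^{1+\epsilon_0}$.

Third, the uniform law of large numbers gives $\tilde{\mathsf k}(\cdot,u_l)\to\mathsf k(\cdot,u_l)$ in $C^1(\mathbb B)$. Thus $\Gamma$ converges in $C^1(\mathbb B)$ to the map with coordinates $\exp\{(u_l^\top x-1/2)/\sigma^2\}$. Consequently,
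$$
\tilde{\mathsf k}(x,u_0)\ge1/C,\qquad\|\Gamma(x)-\Gamma(x')\|\ge\|x-x'\|/C\qquad(x,x'\in\mathbb B). \tag{4}
$$
In particular, $\phi$ is injective on $\mathbb B$.

**Step 2: most crossings are isolated and not too slow.** Let $d_{it}=\operatorname{dist}(r_{it},h\mathcal A)$. Exclude the event that one of the following occurs for some $t\le T$:

1. $d_{it}\le n^{-\eta}/c$;
2. $d_{it}\le C_1/c$ and $d_{i't}\le2qC_1\delta$ for some $i'\ne i$;
3. $d_{it}\le C_1/c$ and $t$ is within $2qW$ of $0$ or $T$.

By Lemma 2, the excluded event has probability at most $C(n^{-\eta}+N\delta+\delta)\to0$.

Suppose that $i$ is swept at time $t_*$ through the knot $a$. Let $t_1$ be the multiple of $W$ in $[t_*+W,t_*+2W)$, and put $t_0=t_1-2qW$. Then $[t_0,t_1]\subset[0,T]$, and no other residual meets a knot in this window.

The first exclusion gives $c|r_{it_*}-r_{i,t_*-1}|>2n^{-\eta}$. By (2), the vector $c(\beta^{t+1}-\beta^t)$ varies over the window by at most
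$$
C(\delta/h+Wc^{-1/2}+n^{-\epsilon_0})\le Cn^{-\epsilon_0/2}=o(n^{-\eta}).
$$
Hence $r_{it}$ is monotone in the window, with increments of size at least $n^{-\eta}/c$. It moves by $O(\delta)=o(h)$ in total, so it meets no second knot.

For each observation $l$, let $\psi_l$ be the branch active at $t_0$. Set $\kappa_t=\psi(r_{it}/h)-\psi_i(r_{it}/h)$, which is zero for $t_0\le t<t_*$. For $t_*\le t\le t_1$, Taylor expansion at $a$ shows that $\kappa_t$ has constant sign and
$$
C^{-1}\Big\{\frac{n^{-\eta}(t-t_*)}{ch}\Big\}^s\le|\kappa_t|\le C(\delta/h)^s. \tag{5}
$$

**Step 3: the smooth motion.** Let $\tilde g$ be the gradient computed with the fixed branches $\psi_l$. Let $\tilde\beta^t$ solve (2) from $\theta^{t_0}$, with gradient $\tilde g$ and no noise. Put $h_*=\min(h,c^{-1/2})$ and $\Lambda=1/(ch_*)$. Then $W\Lambda\le n^{-\epsilon_0/2}$ and $h_*\le c^{-1/2}\le\Lambda$.

In the coordinates $z=(z_1,z_2)=((\beta-\beta^{t_0})/h_*,\,v-v^{t_0})$, this recursion is $z\mapsto z+\Lambda X(z)$, where
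$$
X_1=-\{\tilde g(\beta)+\gamma\mathbf M\beta+v\},\qquad X_2=\frac\gamma\Lambda\mathbf M\beta^{t_0}+\frac{\gamma h_*}\Lambda\mathbf M(z_1+\Lambda X_1).
$$
Lemma 1(c) gives $\|X(0)\|\le C$. Because $h_*\le h$, each derivative of $X$ is bounded in operator norm, uniformly in $n$. Thus $z^t$ stays in the unit ball during the window.

Define $\Phi_0(z)=z_1$ and
$$
\Phi_{l+1}(z)=\int_0^1D\Phi_l\{z+u\Lambda X(z)\}X(z)\,du .
$$
By induction, each $\Phi_l$ and each of its derivatives is bounded on bounded sets, uniformly in $n$. The $l$-th forward difference of $z_1^t$ equals $\Lambda^l\Phi_l(z^t)$. A $q$-th difference with lag $2W$ is a sum of $(2W)^q$ such differences with lag one. The contribution of $\tilde\beta$ to $D_{t_1}$ is therefore at most
$$
C(W\Lambda)^q\le Cn^{-2s-2m-5}\le C\zeta\mathfrak a,\qquad\text{where }\mathfrak a=n^{-1}\delta(\delta/h)^s\chi^d. \tag{6}
$$
The last inequality uses $\chi\ge\delta\ge n^{-2}$.

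**Step 4: the singular motion.** Put $e=\beta-\tilde\beta$. Applying the mean value theorem to each branch gives $\tilde g_k(\beta_k^t)-\tilde g_k(\tilde\beta_k^t)=H_k^te_k^t$, where
$$
H_k^t=2\lambda I+n^{-1}\sum_{l\in\mathcal D_k}a_{lt}\phi(x_l)\phi(x_l)^\top,\qquad|a_{lt}|\le C/h .
$$
So Lemma 4 applies on the whole graph, with the seminorm $|\cdot|_*$ and
$$
F_k^t=-\frac{I(k=j)}{cn}\sum_{u=t_0}^{t-1}\kappa_u\,\phi(x_i)-\frac1c\sum_{u=t_0}^{t-1}\xi_k^u .
$$
Split $e$ by linearity according to these two terms. The noise part has seminorm at most $C\varsigma\sqrt{W\log n}/c$. The other part vanishes up to time $t_*$, so it enters $D_{t_1}$ only through the sample at $t_1$.

By (5), the coefficient of $\phi(x_i)$ in $F_j^t$ has constant sign and size at most $Cn^{-1}\delta(\delta/h)^s$. On $[t_1-W/2,t_1]$, its size is at least $C^{-1}n^{-1-s\eta}\delta(\delta/h)^s$.

If a nonnegative sequence is at least $b$ on $[t_1-w,t_1]$, with $w\ge4$, then its image under $\mathcal J$ is at least $\gamma bw^2/(8c)$ on $[t_1-w/2,t_1]$. Apply this fact $d$ times, and combine it with Lemma 4 and (6). There is a scalar $\alpha$ with $|\alpha|\ge n^{-s\eta}\mathfrak a/C$ such that
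$$
D_{t_1}(u_l)=\alpha\tilde{\mathsf k}(x_i,u_l)+O\big(\zeta\mathfrak a+\varsigma\sqrt{W\log n}/c\big),\qquad0\le l\le p .
$$
The remainder divided by $|\alpha|$ is at most
$$
Cn^{s\eta}\zeta+C(\varsigma/\varsigma_d)\,n^{(2s+2d+1/2)\eta}\sqrt{\log n}=o(\Delta).
$$
Since $\Delta\le3n^{-\epsilon}$, (4) gives $\|\hat x_{t_1}-x_i\|\le\Delta$. Step 1 gives
$$
|f_o^{t_1}(x_i)-y_i-ah|\le C\delta+\sqrt2/(2n)\le1/n .
$$
Thus $Z_i\in\widehat{\mathcal C}$. Finally, Condition 1 gives
$$
\mathbb P(Z'\in\widehat{\mathcal C})\le C(T/W)\Delta^p/n\le Cn^{\eta-\epsilon}\to0 .
$$
This proves (a).

**Step 5: the swept fraction.** Given the features, let $\bar G(b)=\mathbb EG_j(b)$. Let $b^t$ be gradient descent from zero, with step $1/c$, on $\mathbb E\rho_{\tau,h}\{y-f_b(x)\}+\lambda\|b\|^2$. This objective is nonnegative. At zero it is bounded by a constant $C_0$ that does not depend on $S$.

The descent inequality gives $\lambda\|b^t\|^2\le C_0$ and bounds the sum of squared gradients by $2cC_0$. Hence some $t<T$, depending only on the features, satisfies $\|\bar G(b^t)\|\le(2C_0/S)^{1/2}+o(1)$.

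The sequence $(\mathbf 1\otimes b^u,0)$ solves (2) with the noise replaced by $(\bar G(b^u)-G_k(b^u))_k$. Nonexpansiveness yields $\mathbb E\|\beta_j^t-b^t\|\le C(n^{-1/2}+\varsigma\sqrt L)\to0$. An observation is swept whenever $y_i+ah$ lies between $0$ and $f_j^t(x_i)$ for a knot $a$. Writing $F(\cdot\mid x)$ for the conditional distribution function of $y$, and using its bounded density, we obtain
$$
\mathbb P(i\text{ is swept})\ge\mathbb E|F(f_{b^t}(x)\mid x)-F(0\mid x)|-o(1).
$$

Let $f_0$ be a fixed finite combination of sections $\mathsf k(\cdot,u)$, with $\|f_0\|_\infty\le1$. Replacing $\mathsf k$ by $\tilde{\mathsf k}$ gives an RF function with bounded coefficient norm that converges to $f_0$ in mean. Also $\mathbb E[\psi\{(u-y)/h\}\mid x]=F(u\mid x)-\tau+O(h)$, uniformly in $u$. The bound on $\bar G(b^t)$ therefore gives
$$
\big|\mathbb E\big[f_0(x)\{F(f_{b^t}(x)\mid x)-\tau\}\big]\big|\le C(f_0)S^{-1/2}+o(1),
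$$
where $C(f_0)$ does not depend on $S$. Thus the double limit in (b) is at least $\mathbb E[f_0(x)\{\tau-F(0\mid x)\}]$. Combinations of Gaussian sections are dense in $C(\mathcal X)$ (Steinwart and Christmann, 2008, Corollary 4.58). The supremum over $f_0$ is therefore $\pi_\tau$. ∎

## C Proof of Theorem 2

We give the observer $o(n)$ bits of extra information, from which the broadcasts can be predicted almost down to the noise. Passing from short descriptions to small information about each observation follows Dwork et al. (2015) and Bu et al. (2020).

### C.1 An Information Bound

Let $\mathbf Z=(Z_i)_{i\in\mathcal D_j}$, and let $\mathcal B$ be a fixed set of possible observations. Let $U$ consist of variables independent of $\mathbf Z$, together with the indices and values of those $Z_i$, $i\in\mathcal D_j$, that lie in $\mathcal B$.

**Lemma 5.** *Let $Y_t=\mu_t+\xi_t'$ for $t<T$, where the $\xi_t'\sim\mathbf N(0,\varsigma^2I)$ are independent of each other and of $(\mathbf Z,U)$. Suppose that:*

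- *$\mu_t$ and a message $Q_t$ are functions of $(\mathbf Z,U,Y_{<t})$;*
- *the sequence $(Q_t)$ takes at most $e^B$ values;*
- *$\hat\mu_t$ is a function of $(U,Y_{<t},Q_{\le t})$.*

*Then, for some $i\in\mathcal D_j$,*
$$
\mathrm{TV}\{(Z_i,U,Y),(Z',U,Y)\}\le\sqrt{B/n}+2\mathbb P(Z'\in\mathcal B)+2\mathbb P\Big(\sum_t\|\mu_t-\hat\mu_t\|^2>2\varsigma^2B\Big).
$$

*Proof.* Replace $\mu_t$ by $\hat\mu_t$ from the first time that the running sum exceeds $2\varsigma^2B$. Coupling the two processes costs the last term. We may therefore assume that the sum never exceeds this value. The chain rule for mutual information and the Gaussian relative entropy formula give
$$
I(\mathbf Z;Y,Q\mid U)\le B+\sum_t\mathbb E\|\mu_t-\hat\mu_t\|^2/(2\varsigma^2)\le2B .
$$
The $Z_i$ are independent given $U$, so $I(Z_i;Y\mid U)\le2B/n$ for some $i$. By Pinsker's inequality, replacing $Z_i$ with a fresh draw from its law given $U$ costs at most $\sqrt{B/n}$. That draw can be coupled to equal $Z'$ unless $Z_i$ or $Z'$ lies in $\mathcal B$. ∎

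### C.2 Reduction of the Feature Dimension

With probability tending to one, $\max_l\|w_l\|\le C\sqrt{\log n}$. The Taylor polynomial of $\phi$ of degree $J=\lceil\log n\rceil$ then has uniform error at most
$$
\epsilon_n=(C\sqrt{\log n})^{J+1}/(J+1)!
$$
on $\mathcal X$. This is smaller than every power of $1/n$. The coefficients of the polynomial lie in a subspace of dimension $\ell=\min\{L,\binom{J+p}p\}\le C(\log n)^p$.

Replace $\phi$ by its orthogonal projection onto this subspace. The gradient changes by at most $C\epsilon_n(1+\|\beta\|/h)$. Given the data and features, the relative entropy between the two runs is at most
$$
C\varsigma^{-2}\epsilon_n^2\sum_{t<c^2}\mathbb E(1+\|\beta^t\|/h)^2 .
$$
This tends to zero, because $\varsigma\ge n^{-C}$ and Lemma 1 bounds the sum by a power of $n$.

In the projected run, the orthogonal components of the iterates are independent of the data and of the retained components, given the features. They can be discarded. From now on we work in dimension $\ell$, where $\varsigma^2(\ell+\log n)\to0$ and Lemma 1(c) applies.

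### C.3 Proof of Part (a)

Let $T_1=\lceil Sc\rceil$. Call the agents at distance less than $d$ from $j$ *hidden*, and the others *observed*. Take $\mathcal B=\emptyset$. Let $U$ contain the features, the other agents' data, and the noise of the hidden agents before time $T_1$.

Let $Y_t$ collect $-c(\beta_k^{t+1}-\beta_k^t)$ over the observed agents. Then $\mu_t$ consists of the corresponding blocks of $g(\beta^t)+\gamma\mathbf M\beta^t+v^t$. The view is a function of $(U,Y)$.

**The messages.** Put $\eta=\min\{\epsilon_0/4,\,2\epsilon/(3+2s+4d)\}$ if $s<\infty$, and $\eta=\epsilon_0/4$ otherwise. Divide $[0,T_1)$ into windows of length $W=\lceil cn^{-1+\eta}\rceil$, the last possibly shorter. Now $\delta\asymp n^{-1+\eta}$ and $\zeta\le Cn^{-\epsilon_0/2}$.

At the start $t_0$ of each window, the message contains the rounded state $\theta^{t_0}$. It also contains the rounded coefficients of a Taylor polynomial of degree $q-1$. This is the expansion of $G_j$ about the rounded value $b$ of $\beta_j^{t_0}$, with every branch frozen at time $t_0$. Call the rounded polynomial $P$. All other messages are empty.

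Numbers are truncated to $[-n^{A'},n^{A'}]$ and rounded to multiples of $n^{-A'}$. For fixed $q$ and $A'$, the logarithm of the number of message sequences is at most
$$
Cn^{1-\eta}\ell^q\log n\le B:=n^{1-\eta/2}.
$$
Call an error *negligible* if it can be made smaller than any prescribed power of $1/n$ by taking $q$, and then $A'$, sufficiently large.

On the event of Lemma 1(c), $\beta_j^t$ stays during the window in a ball of radius $C_2\delta$ about $b$. On this ball, the Taylor error $C(\delta/h)^q$ and the rounding errors are negligible. Freezing a branch matters only if $\operatorname{dist}(r_{it_0},h\mathcal A)\le C\delta$, and it then changes the score by at most $C(\delta/h)^s$. Let $M_{t_0}$ count such $i\in\mathcal D_j$. Up to negligible terms, $\|G_j-P\|$ is bounded on the ball by
$$
\mathfrak r=Cn^{-1}M_{t_0}(\delta/h)^s .
$$
Lemma 2 gives $\mathbb EM_{t_0}^2\le C(n\delta)^2$, and hence
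$$
\mathbb E\mathfrak r^2\le C\delta^2(\delta/h)^{2s}. \tag{7}
$$
If $s=\infty$, there are no knots and we take $\mathfrak r=0$.

**The predictions.** Let $\Pi$ be the projection onto the ball. Starting from the rounded state, the observer simulates the hidden primal variables and all the dual variables. The simulation uses the true observed iterates and the known hidden noise, with $P(\Pi\,\cdot)$ in place of $G_j$. Define $\hat\mu_t$ by the same substitutions in $\mu_t$. If $d=0$, then $\|\mu_t-\hat\mu_t\|\le\mathfrak r$ up to negligible terms.

Suppose that $d\ge1$. Let $\check\beta$ be the simulated trajectory and put $e=\beta-\check\beta$. Since $\Pi\beta_j^t=\beta_j^t$,
$$
G_j(\beta_j^t)-P(\Pi\check\beta_j^t)=\{G_j(\Pi\beta_j^t)-G_j(\Pi\check\beta_j^t)\}+(G_j-P)(\Pi\check\beta_j^t).
$$
The first term has norm at most $C\|e_j^t\|/h$, so it equals $He_j^t$ for a matrix $H$ of norm at most $C/h$. The other gradient differences have the same form. Thus (3) holds on the hidden agents in the Euclidean norm. Its forcing is a term at $j$ of size at most $\delta\mathfrak r$, plus negligible terms.

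Lemma 4 gives $\|e_k^t\|\le C\delta\mathfrak r\chi^{d-1}$ at distance $d-1$, up to negligible terms. Only hidden agents at this distance have observed neighbours. Their errors enter $\hat\mu_t$ directly and through at most $W$ dual updates. Since $W\delta=\chi$, for every $d\ge0$ we obtain
$$
\|\mu_t-\hat\mu_t\|\le C\mathfrak r\chi^d+\text{a negligible term}. \tag{8}
$$

**Conclusion.** Choose $q$ and $A'$ so that the negligible terms contribute at most $\varsigma^2$ to the sum of squared errors. For $s<\infty$, (7) and (8) bound the expected remaining contribution, on the event of Lemma 1(c), by
$$
Cc\,\delta^2(\delta/h)^{2s}\chi^{2d}\le Cn^{1+(2+2s+4d)\eta}\varsigma_d^2\le Cn^{1-\eta}\varsigma^2=o(\varsigma^2B).
$$
For $s=\infty$, this contribution is zero. Markov's inequality and Lemma 5 prove (a). ∎

### C.4 Proof of Part (b)

**Lemma 6.** *Under the assumptions of part (b), for every $\omega>0$ there is $S\ge1$ such that the projected run satisfies*
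$$
\limsup_{n\to\infty}\mathbb P\Big(\max_{Sc\le t\le c^2}\|f_j^t-f^\star\|_\infty>\omega\Big)\le\omega .
$$

*Proof.* Put $\Delta_\beta=f_\beta-f^\star$ and
$$
\mathcal R(\beta)=\mathbb E[\rho_\tau\{y-f_\beta(x)\}-\rho_\tau\{y-f^\star(x)\}]=\mathbb E\int_{f^\star(x)}^{f_\beta(x)}\{F(u\mid x)-\tau\}\,du ,
$$
with expectations taken given the features. Define $\mathcal R_h$ in the same way with $\rho_{\tau,h}$. Smoothing changes $F$ by $O(h^2)$, since $K$ is symmetric and the density is Lipschitz. Conditions 1 and 4 therefore give
$$
\frac{\|\Delta_\beta\|_2^2}{C(1+\|\beta\|)}\le\mathcal R(\beta)\le C\|\Delta_\beta\|_2^2,\qquad|\mathcal R_h(\beta)-\mathcal R(\beta)|\le C\sqrt\lambda\|\Delta_\beta\|_2. \tag{9}
$$

*The estimator is bounded.* Every $f^\star\in\mathcal H$ has a representation $f^\star(x)=\mathbb E\{a(w,b)\sqrt2\cos(w^\top x+b)\}$ with $\mathbb Ea^2<\infty$ (Steinwart and Christmann, 2008, Theorem 4.21). Let $\beta^\circ$ be the projection of $L^{-1/2}(a(w_l,b_l))_l$. Before projection, its expected squared norm is $O(1)$ and its expected squared $L^2$ error is $O(1/L)$. Hence, with probability at least $1-\omega/2-o(1)$,
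$$
\|\beta^\circ\|\le C,\qquad\|\Delta_{\beta^\circ}\|_2^2\le C\lambda .
$$

Fix a radius $R\ge1$ that exceeds this norm bound. Apply Bernstein's inequality on a $1/n$-net of the ball of radius $R$. With probability tending to one, uniformly on the ball, the pooled empirical loss difference between $\beta$ and $\beta^\circ$ deviates from its mean by at most
$$
C_R\Big\{\|f_\beta-f_{\beta^\circ}\|_2\sqrt{\frac{\ell\log n}n}+\frac{\ell\log n}n\Big\}=o\big(\sqrt\lambda\|\Delta_\beta\|_2+\lambda\big).
$$
By (9), on the sphere $\|\beta\|=R$ the pooled penalized objective exceeds its value at $\beta^\circ$ by at least
$$
\frac{\|\Delta_\beta\|_2^2}{CR}-C\sqrt\lambda\|\Delta_\beta\|_2+\lambda(R^2-C)\ge\lambda(R^2-CR-C).
$$
These constants do not depend on $R$, so the bound is positive for large $R$. By convexity, the minimizer $\hat\beta$ satisfies $\|\hat\beta\|\le R$.

*The iterates are bounded.* The state $(\mathbf 1\otimes\hat\beta,-g(\mathbf 1\otimes\hat\beta))$ is a fixed point of $\mathcal T$ with bounded norm. By Lemma 1, all iterates up to time $c^2$ lie in a fixed ball, with probability tending to one on the preceding events. They differ from their network average $\bar\beta^t$ by $o_{\mathbb P}(1)$, uniformly in $t$.

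*The iterates settle.* Hoeffding's inequality on a net gives $G_k=\nabla\mathcal R+o_{\mathbb P}(1)$ uniformly on this ball. Moreover, $\nabla\mathcal R$ is bounded and $2\bar f$-Lipschitz, $\lambda\to0$, and $\max_t\|\xi^t\|=o_{\mathbb P}(1)$. Averaging (2) over the agents gives, uniformly for $t<c^2$,
$$
\bar\beta^{t+1}=\bar\beta^t-c^{-1}\{\nabla\mathcal R(\bar\beta^t)+o_{\mathbb P}(1)\}.
$$
Fix $\omega'>0$. If $\mathcal R(\bar\beta^t)\ge\omega'$, then convexity and $\mathcal R(\beta^\circ)\to0$ give $\|\nabla\mathcal R(\bar\beta^t)\|\ge\omega'/C$. The next step then lowers the risk by at least $\omega'^2/(Cc)$. No step raises it by more than $C/c$, and $\mathcal R(0)\le C$. Hence $\mathcal R(\bar\beta^t)\le2\omega'$ for $Sc\le t\le c^2$ when $S$ is large enough. By (9), $\|f_j^t-f^\star\|_2^2\le C\omega'+o_{\mathbb P}(1)$ throughout this range.

Finally, $L^{-1}\sum_l\|w_l\|^2\le C$ with probability tending to one, so the functions $f_j^t-f^\star$ are equicontinuous. Balls of a fixed radius centred in the compact support $\mathcal X$ have probability bounded away from zero. A sufficiently small $\omega'$ therefore gives the required supremum bound. ∎

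To prove (b), fix $\omega>0$, take $S$ from Lemma 6, and set
$$
\mathcal B=\{(x,y):|y-f^\star(x)|\le2\omega\},\qquad\text{so that}\qquad\mathbb P(Z'\in\mathcal B)\le4\bar f\omega .
$$
Add to $U$ the observations of agent $j$ that lie in $\mathcal B$. Before $T_1=\lceil Sc\rceil$, use the construction of Section C.3. From $T_1$ onwards, let $Y_t$ contain the scaled increments of *all* agents. The noise at these times is not part of $U$, so Lemma 5 still applies.

At time $T_1$, send one last message. It contains the rounded state and the rounded vector
$$
\frac1n\sum_{i\in\mathcal D_j:\,Z_i\notin\mathcal B}\big[I\{y_i<f^\star(x_i)\}-\tau\big]\phi(x_i). \tag{10}
$$
The number of message sequences remains at most $e^B$.

Outside the exceptional event of Lemma 6, every observation in (10) has $|r_{it}|\ge\omega$ for $T_1\le t\le c^2$, and $r_{it}$ has the sign of $f^\star(x_i)-y_i$. By Condition 2, the total contribution of these observations to $G_j$ differs from (10) by at most $Ce^{-\omega/(Ch)}$. This is negligible because $h\le n^{-\epsilon_0}$.

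All other observations in the network are contained in $U$. The rounded state and the observed increments determine every later state with error at most $Cc^2\sqrt\ell\,n^{-A'}$. The observer can therefore predict $\mu_t$ with negligible error for all $T_1\le t<c^2$. For large $A'$, these errors add at most $\varsigma^2$ to the sum of squares. Lemma 5 yields
$$
\limsup_{n\to\infty}\mathrm{Adv}_d(\lfloor c^2\rfloor)\le(2+8\bar f)\omega .
$$
Letting $\omega\downarrow0$ completes the proof. ∎
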